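\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sm}{\setminus}
\title[Merging persistent formations in every dimension]{Merging persistent formations in every dimension, and the complexity of checking persistence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
This paper concerns the merging of formations whose shapes are maintained by unilateral distance constraints. Hendrickx, Yu, Fidan and Anderson determined which collections of persistent formations in two or three dimensions can be connected into a persistent meta-formation. We give a necessary and sufficient counting condition in every dimension $d\geq 2$. When two or more formations satisfy it, a structurally persistent merging with the minimal number of interconnections can be computed in polynomial time. We then turn to a question left open by these authors, that of recognizing whether a given merging is persistent. We prove it coNP-complete in the plane and coNP-hard for every fixed $d\geq 2$, even when a single agent is connected to a persistent formation by $d+1$ edges. In particular, persistence cannot be tested in polynomial time unless P $=$ NP.
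\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A team of vehicles can travel without changing shape by holding only a few of its mutual distances fixed. Often each of these distances is monitored by just one of the two vehicles involved. The formation is then described by a directed graph, in which an edge $v\to w$ makes $v$ responsible for its distance to $w$. The graph is called \emph{persistent} when, informally, the agents can always meet their responsibilities and thereby keep the whole shape fixed. This notion was introduced for the plane in \cite{HADB} and for every dimension in \cite{YHFAB}, together with the stronger notion of \emph{structural persistence}. Both are kinematic; the stability of a particular control law is a separate matter \cite{TZDS}.

When several formations have to act as one, it is natural to connect them by new edges and leave their internal organization alone. The result is a \emph{meta-formation}. Two questions arise. Can given persistent formations be merged into a persistent one? And is a proposed merging persistent?

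For undirected constraints, Tay \cite{Tay} characterized the rigid ways of linking bodies by bars with distinct end-points, and operations for merging two formations appear in \cite{YFA}. In the directed problem the end-points cannot be chosen freely, since an agent can usefully take on only as many new constraints as it has degrees of freedom (DOFs). Hendrickx, Yu, Fidan and Anderson \cite{HYFA} answered the first question in $\R^2$ and $\R^3$. Merging is possible if and only if at most $3$, respectively $6$, DOFs are missing in total, apart from two exceptional situations in $\R^3$. Their three-dimensional proof goes through all allocations of six DOFs one by one. They also reduced the second question to rigidity when no new edge leaves a vertex whose out-degree exceeds the dimension, and left the other case open.

Recent preprints give a combinatorial characterization of rigidity in $\R^3$ \cite{JT} and a deterministic polynomial test for it \cite{DT}. These do not yield a polynomial test for persistence, which involves the rigidity of exponentially many subgraphs. The existence of such a test was asked in \cite{HADB} and, to our knowledge, has remained open even in the plane. The closest result is that of Bang-Jensen and Jord\'an \cite{BJJ}, who gave one for graphs in $\R^2$ with no missing DOF. A related undirected problem, that of destroying rigidity in $\R^2$ by deleting as few edges as possible, was recently shown to be NP-hard \cite{CXZ}.

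In this paper we answer the first question in every dimension $d\geq2$ (Theorem \ref{thm:main}). The answer is a DOF count for each set of fewer than $d$ agents. The empty set gives the count of \cite{HYFA}, and the sets of two agents in $\R^3$ give their exceptions. We also determine how many missing DOFs can always be tolerated. For $k\geq2$ formations with at least $d$ agents in total and no pair of opposite edges, this number is exactly $\min\{\binom{d+1}{2},kd-1\}$ (Theorem \ref{thm:count}). For the second question, we prove coNP-hardness in every fixed dimension $d\geq 2$ and for every number of missing DOFs from $0$ to $\binom{d+1}{2}$, except in the case solved in \cite{BJJ} (Theorem \ref{thm:hard}). One new edge violating the out-degree condition of \cite{HYFA} is enough for this.

Section \ref{sec:review} collects the facts that we need. Section \ref{sec:merge} deals with the existence of a persistent merging, and Section \ref{sec:check} with the verification of a given one. Section \ref{sec:concl} concludes, and the computations behind Theorem \ref{thm:count} are in the Appendix.

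\section{Review of Rigidity and Persistence}\label{sec:review}

Throughout, $d\geq2$. Graphs are finite and directed, without loops or repeated edges. The \emph{opposite} edges $v\to w$ and $w\to v$ may both be present. The words \emph{neighbor}, \emph{complete} and \emph{rigid} refer to the underlying undirected graph. For a function $c$ on the vertices we write $c(U)=\sum_{v\in U}c(v)$.

\subsection{Rigidity}

For integers $e$ and $n\geq0$, put
\[
\delta_e(n)=\sum_{j=0}^{n-1}\max(e-j,0).
\]
This vanishes if $e\leq 0$. If $e\geq 1$, it equals $en-\binom n2$ for $n\leq e+1$, and it equals $\Delta_e:=\binom{e+1}{2}$ for $n\geq e$. Splitting the sum gives
\begin{equation}\label{eq:split}
\delta_d(t+y)=\delta_d(t)+\delta_{d-t}(y).
\end{equation}

A position $p:V\to\R^d$ is \emph{general} if any $d+1$ or fewer of its points are affinely independent. It is \emph{generic} if its coordinates are algebraically independent over $\mathbb{Q}$. The \emph{row} of a pair $vw$ is the linear form
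\[
\dot p\mapsto (p_v-p_w)^T(\dot p_v-\dot p_w)
\]
on velocity assignments $\dot p:V\to\R^d$, and $\dot p$ \emph{preserves} $vw$ if this form vanishes at $\dot p$. The rank of any set of rows is largest at generic positions. A \emph{motion} of a graph is an assignment that preserves all its edges. It is \emph{trivial} if $\dot p_v=Ap_v+\tau$ for all $v$, with $A$ skew-symmetric. A graph is \emph{rigid} if all its motions at a generic position are trivial. The following facts are standard \cite{AR,TW}.

\begin{itemize}
\item[(R1)] At a general position of $n$ vertices, the trivial motions form a space of dimension $\delta_d(n)$, and the complete graph has no other motion.
\item[(R2)] A rigid graph on at most $d$ vertices is complete. In a larger rigid graph, every vertex has at least $d$ neighbors.
\item[(R3)] If a vertex with exactly $d$ neighbors is added to a graph, every motion at a general position extends uniquely to it. The new graph is thus rigid if and only if the old one is.
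\item[(R4)] A rigid graph stays rigid if an undirected edge $vw$ is deleted and a new vertex is joined to $v$, $w$ and $d-1$ other vertices.
\end{itemize}

We shall also use rotations about a small set of vertices.

\begin{lem}\label{lem:rot}
Let $p$ be general, let $S$ be a set of at most $d-1$ vertices, and let $u,v\notin S$ be distinct. Some trivial motion $\dot p$ vanishes on $S$ and satisfies $(p_v-p_u)^T\dot p_v\neq0$.
\end{lem}
\begin{proof}
The vectors $p_v-p_s$, $s\in S\cup\{u\}$, are linearly independent. Choose $\dot p_v$ orthogonal to those with $s\in S$ but not to $p_v-p_u$, and put $\dot p=0$ on $S$. This is a motion of the complete graph on $S\cup\{v\}$, so by (R1) it extends to a trivial motion of all vertices.
\end{proof}

\subsection{Persistence}

Let $d^+(v)$ be the out-degree of $v$. A \emph{reduction} of a graph is a spanning subgraph that keeps exactly $\min(d,d^+(v))$ of the edges leaving each vertex $v$. By \cite{HADB,YHFAB}, a graph is \emph{persistent} in $\R^d$ if and only if all its reductions are rigid. We use this criterion as the definition.

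A vertex $v$ has $\max(0,d-d^+(v))$ \emph{DOFs}, and is a \emph{leader} if $d^+(v)=0$. The number of \emph{missing DOFs} of a graph on $n$ vertices is $\delta_d(n)$ minus the total number of DOFs of its vertices. It is nonnegative for a persistent graph, since a rigid reduction has at least $dn-\delta_d(n)$ edges.

A nonempty set of vertices is \emph{closed} if no edge goes from it to its complement. We also use structural persistence \cite{YHFAB} in graph-theoretical form: a graph is \emph{structurally persistent} if it is persistent and every closed set of fewer than $d$ vertices induces a persistent graph. By (R1) and (R2), the latter requirement means that these sets induce complete graphs. It is void in $\R^2$, and in $\R^3$ it says that there is at most one leader, as in \cite{HYFA}.

\section{Rigidity and Persistence of $d$-Dimensional Meta-Formations}\label{sec:merge}

\subsection{Rigidity}

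Let $G_1,\dots,G_k$, with $k\geq2$, be rigid graphs on disjoint nonempty sets $V_1,\dots,V_k$. Following \cite{HYFA}, we call them \emph{meta-vertices}. Put $V=\bigcup_iV_i$, $n=|V|$ and $n_i=|V_i|$. A pair of vertices is \emph{internal} if it lies in one $V_i$, and \emph{connecting} otherwise. A \emph{merging} is a graph $G=(\bigcup_iG_i)\cup E_M$, where $E_M$ is a set of directed connecting edges. For $X\subseteq V$, define
\[
\kappa(X)=\sum_{i=1}^k\delta_{d-|X|}\bigl(|V_i\sm X|\bigr)-\delta_{d-|X|}\bigl(|V\sm X|\bigr).
\]
Note that $\kappa(X)=0$ if $|X|\geq d$.

For a general position $p$, let $Q_p$ be the span of the rows of all pairs, modulo the span of the rows of the internal pairs. By (R1),
\[
\dim Q_p=\bigl(dn-\delta_d(n)\bigr)-\sum_i\bigl(dn_i-\delta_d(n_i)\bigr)=\kappa(\emptyset).
\]
We say that a set of connecting edges spans $Q_p$, or is a basis of $Q_p$, if this holds for the family of their rows. At a generic position the edges of $G_i$ span the rows of all pairs in $V_i$. Hence
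\begin{equation}\label{eq:span}
G\text{ is rigid}\iff E_M\text{ spans }Q_p\text{ for generic }p.
\end{equation}
Moreover, if $E_M$ spans $Q_p$ at one general position then it does so at generic ones, because the rank of $E_M$ together with the internal pairs cannot be smaller there.

The next lemma explains $\kappa(X)$. The drop from dimension $d$ to $d-|X|$ is the one familiar from Whiteley's coning theorem \cite{Wh}.

\begin{lem}\label{lem:cone}
For every general $p$ and every $X\subseteq V$, the connecting pairs that meet $X$ span a subspace of codimension $\kappa(X)$ in $Q_p$.
\end{lem}
\begin{proof}
Let $t=|X|$. These pairs and the internal ones together form the union $K$ of the complete graphs on the sets $X\cup V_i$. The codimension in question is the dimension of the space of motions of $K$, minus $\delta_d(n)$.

The complete graph on $X$ has a space of motions of dimension $\delta_d(t)$. Each of these motions is trivial, so it extends to the complete graph on $X\cup V_i$. By (R1) and \eqref{eq:split}, its extensions form an affine space of dimension $\delta_{d-t}(|V_i\sm X|)$. The extensions for different $i$ can be chosen independently. The motions of $K$ thus have dimension $\delta_d(t)+\sum_i\delta_{d-t}(|V_i\sm X|)$. Subtracting $\delta_d(n)=\delta_d(t)+\delta_{d-t}(n-t)$ leaves $\kappa(X)$.
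\end{proof}

We combine this with the theorem of Rado \cite{Rado}, in the form due to Perfect \cite{Perfect}. Given a finite family $(A_j)_{j\in J}$ of finite sets of vectors, the largest number of linearly independent vectors that can be selected, at most one for each index $j$, is
\[
\min_{I\subseteq J}\Bigl(\dim\operatorname{span}\bigcup_{j\in I}A_j+|J\sm I|\Bigr).
\]

\begin{prop}\label{prop:rado}
Let $c:V\to\mathbb{Z}_{\geq0}$. The following are equivalent.
\begin{itemize}
\item[(i)] There is a rigid merging in which at most $c(v)$ edges of $E_M$ leave each vertex $v$.
\item[(ii)] $c(V\sm X)\geq\kappa(X)$ for all $X\subseteq V$ with $|X|\leq d-1$.
\item[(iii)] For every general $p$, there is a basis of $Q_p$ in which at most $c(v)$ edges leave each vertex $v$.
\end{itemize}
\end{prop}
\begin{proof}
Fix a general $p$. For each $v$, take $c(v)$ copies of the set of rows, in $Q_p$, of all possible connecting edges leaving $v$. In the minimum above we may assume that $I$ contains all or none of the copies belonging to each vertex, since further copies do not enlarge the span. By Lemma \ref{lem:cone}, the largest independent set of edges respecting $c$ therefore has size
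\[
\min_{X\subseteq V}\bigl(\kappa(\emptyset)-\kappa(X)+c(V\sm X)\bigr).
\]
Here vertices with $c(v)=0$ may be allowed in $X$, as adding one to $X$ cannot decrease the expression. So $Q_p$ has a basis respecting $c$ if and only if (ii) holds. This is true for each general $p$, and for generic $p$ such a basis exists if and only if (i) holds, by \eqref{eq:span}.
\end{proof}

\subsection{Persistence}

From now on in this section, the meta-vertices are persistent. Let $f(v)$ be the number of \emph{local} DOFs of $v$, that is, of its DOFs within its own meta-vertex. The total number of missing DOFs of the meta-vertices is $m=\sum_i\delta_d(n_i)-f(V)$. Our main result is the following.

\begin{thm}\label{thm:main}
A collection of $k\geq2$ persistent meta-vertices in $\R^d$ can be merged into a persistent graph if and only if
\begin{equation}\label{eq:main}
f(V\sm X)\geq\kappa(X)\qquad\text{for all }X\subseteq V\text{ with }|X|\leq d-1.
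\end{equation}
Every persistent merging has $|E_M|\geq\sum_i\delta_d(n_i)-\delta_d(n)$. If \eqref{eq:main} holds, this bound is attained by a structurally persistent merging which, when $n>d$, has no closed set of fewer than $d$ vertices at all. Given the persistent meta-vertices, one can decide \eqref{eq:main} and construct this merging deterministically, in time polynomial in $n$ and $d$.
\end{thm}

Two lemmas prepare the proof. Call $E_M$ \emph{local} if at most $f(v)$ of its edges leave each vertex $v$. The first lemma and its argument are due to \cite{HYFA}.

\begin{lem}\label{lem:local}
If $E_M$ is local, then $G$ is persistent if and only if it is rigid. If $G$ is any persistent merging, then some local subset of $E_M$ also gives a persistent merging.
\end{lem}
\begin{proof}
If $E_M$ is local, the tails of its edges have out-degree at most $d$ in $G$. Each reduction of $G$ thus consists of $E_M$ and a reduction of each $G_i$. The latter are rigid, so by \eqref{eq:span} the reduction of $G$ is rigid exactly when $G$ is.

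For the second statement, at each vertex $v$ left by more than $f(v)$ edges of $E_M$, keep only $f(v)$ of them. Such a vertex retains out-degree at least $d$, so every reduction of the new graph is a reduction of $G$.
\end{proof}

The second lemma removes small closed sets without using more edges. It does so by spreading the remaining DOFs more evenly. Measuring evenness by a sum of squares is a standard device; see for instance \cite{FM}.

\begin{lem}\label{lem:exchange}
Let $n>d$, let $p$ be general, and let $E_M$ be a local basis of $Q_p$. Let $g(v)$ be the number of DOFs of $v$ in $G$. If $G$ has a closed set of fewer than $d$ vertices, then replacing one edge of $E_M$, or reversing two, gives a local basis with a smaller value of $\sum_vg(v)^2$.
\end{lem}
\begin{proof}
Note that $g(v)$ is $f(v)$ minus the number of edges of $E_M$ leaving $v$. Let $Y$ be closed, with $1\leq y=|Y|\leq d-1$, and put
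\[
W=\{v\notin Y: g(v)\geq d-y\},\qquad Z=V\sm(Y\cup W).
\]
Every $u\in Y$ has $g(u)\geq d-y+1$, and every $z\in Z$ has $g(z)\leq d-y-1$. It therefore suffices to change the basis so that one vertex of $Y$ gains an outgoing edge, one vertex of $Z$ loses one, and all other out-degrees are unchanged. The new basis is then local, and the sum of squares drops by at least $2$.

We first bound $|W|$. The graph $G$ is rigid, and so persistent by Lemma \ref{lem:local}. The rows of any of its reductions have generic rank $dn-\Delta_d$. The edges with tail in $Y$ stay in $Y$ and contribute at most $\binom y2$ to this rank. The other edges number $d(n-y)-g(V\sm Y)$. Hence
\[
(d-y)|W|\leq g(V\sm Y)\leq\Delta_d-\delta_d(y)=\Delta_{d-y}.
\]
This gives $|W|\leq(d-y+1)/2\leq d-y$. In particular $|Y\cup W|\leq d$ and $Z\neq\emptyset$.

Let $F$ be the graph formed by all internal pairs and by the edges of $E_M$ with tail in $Y\cup W$. Suppose that
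\begin{itemize}
\item[$(*)$] some motion of $F$ does not preserve some connecting pair $uv$ with $u\in Y$.
\end{itemize}
Then the expansion of the row of $uv$ in the basis $E_M$ involves an edge with tail in $Z$. Replacing that edge by $u\to v$ is a change of the required kind. We now distinguish two cases.

\emph{Case 1: some $u\in Y$ and $v\in Z$ lie in different meta-vertices.} Let $v\in V_i$ and $S=(Y\cup W)\sm\{u\}$, so that $|S|\leq d-1$. An edge of $F$ with exactly one end in $V_i\cap Z$ has its other end in $S$. For an internal pair this holds because $u\notin V_i$. For an edge of $E_M$, the end in $Z$ is the head, and the tail lies in $W$ because $Y$ is closed. Give $V_i\cap Z$ the velocities provided by Lemma \ref{lem:rot}, and give all other vertices velocity zero. This is a motion of $F$ that does not preserve $uv$, so $(*)$ holds.

\emph{Case 2: there is no such pair.} As $Y$ and $Z$ are nonempty, $Y\cup Z$ lies in a single meta-vertex. Choose $u\in Y$ and a vertex $v$ of another meta-vertex. The whole meta-vertex of $v$ lies in $W$, and $g(v)\geq d-y\geq1$ shows that $v$ has out-degree at most $y$ in $G$. Let $S$ consist of $W\sm\{v\}$ and the out-neighbors of $v$ in $G$. Then $|S|\leq d-1$. Since $Y$ is closed, $S$ contains all neighbors of $v$ in $F$.

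If $u\notin S$, give $v$ the velocity provided by Lemma \ref{lem:rot} and all other vertices velocity zero. Again $(*)$ holds.

If $u\in S$, then $v\to u$ is an edge of $G$. By (R2), $v$ has a neighbor $z\notin S$ in $G$, and their edge must be $z\to v$. We have $z\notin W$ by the definition of $S$, and $z\notin Y$ because $Y$ is closed. So $z\in Z$. Both $z\to v$ and $v\to u$ are connecting edges. Reversing them leaves the rows unchanged and is a change of the required kind.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:local}, a persistent merging exists if and only if a rigid merging with local $E_M$ exists. By Proposition \ref{prop:rado} with $c=f$, this is equivalent to \eqref{eq:main}. By \eqref{eq:span}, every rigid merging has $|E_M|\geq\kappa(\emptyset)$, which is the stated bound.

Number the vertices $1,\dots,n$ and take the general position $p_j=(j,j^2,\dots,j^d)$. By the proof of Proposition \ref{prop:rado}, $Q_p$ has a local basis if and only if \eqref{eq:main} holds. Any local basis has $\kappa(\emptyset)$ edges and gives a rigid, hence persistent, merging. If $n\leq d$, this merging is complete and therefore structurally persistent. If $n>d$, replace one edge or reverse two for as long as this produces a local basis with a smaller value of $\sum_vg(v)^2$. The process ends after at most $nd^2$ steps. By Lemma \ref{lem:exchange}, the final merging has no closed set of fewer than $d$ vertices, so it is structurally persistent.

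The coordinates of $p$ have $O(d\log n)$ bits, so independence in $Q_p$ can be tested in polynomial time. The local sets are the independent sets of a partition matroid. Edmonds' algorithm \cite{Ed} finds a largest common independent set of two matroids with polynomially many independence tests. It therefore finds a local basis or shows that none exists. In each subsequent step there are polynomially many changes to try.
\end{proof}

Call a meta-vertex \emph{large} if it has at least $d$ vertices, and \emph{small} otherwise. If all meta-vertices are large and the local DOF numbers are sorted as $f_1\geq\dots\geq f_n$, condition \eqref{eq:main} reads
\[
f_{t+1}+\dots+f_n\geq(k-1)\binom{d-t+1}{2},\qquad t=0,\dots,d-1.
\]
For $k=2$ and $d=3$ the right-hand sides are $6,3,1$. The second inequality follows from the first, and the third forbids all DOFs to be on two vertices. This is the criterion obtained by enumeration in \cite{HYFA}. In higher dimensions the intermediate inequalities matter too. In $\R^4$, two large meta-vertices whose nonzero DOF numbers are altogether $4,4,1,1$ satisfy every inequality except the one for $t=2$.

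For $n\geq d$, the case $X=\emptyset$ of \eqref{eq:main} says that $m\leq\Delta_d$. The next result describes how far this single count suffices.

\begin{thm}\label{thm:count}
Consider $k\geq2$ persistent meta-vertices in $\R^d$ with $n\geq d$. If $d\geq4$, assume that no small meta-vertex contains two opposite edges.
\begin{itemize}
\item[(i)] If the number of large meta-vertices is not $2$, a persistent merging exists if and only if $m\leq\Delta_d$.
\item[(ii)] A persistent merging exists whenever $m\leq\min\{\Delta_d,\,kd-1\}$.
\item[(iii)] The bound in (ii) is best possible. No collection with $m>\Delta_d$ has a persistent merging. If $kd\leq\Delta_d$, some collection of $k$ persistent meta-vertices without opposite edges has $m=kd$ and has no persistent merging.
\end{itemize}
\end{thm}
\begin{proof}
Statements (i) and (ii) amount to verifying \eqref{eq:main}, which is done in the Appendix. We construct the collection in (iii).

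For $0\leq q\leq(d+1)/2$, take a tournament on $2(d-q)+1\geq d$ vertices with all out-degrees equal to $d-q$. Add $q$ leaders, and an edge from every vertex of the tournament to every leader. The resulting graph $L_q$ is rigid by (R1) and (R3). Its out-degrees are at most $d$, so it is persistent. Only its leaders have DOFs, so it has $\Delta_d-qd$ missing DOFs.

Let $kd\leq\Delta_d$, that is, $k\leq(d+1)/2$. Write $d+1-k=q_1+q_2$ with integers $0\leq q_1,q_2\leq(d+1)/2$. Take $L_{q_1}$, $L_{q_2}$ and $k-2$ single vertices. Then $m=2\Delta_d-d(d+1-k)=kd$. The set $X$ of all leaders has $d-1$ elements, and $f(V\sm X)=0<1=\kappa(X)$.
\end{proof}

Under the hypotheses of Theorem \ref{thm:count}, exceptions to the count $m\leq\Delta_d$ thus occur exactly for $2\leq k\leq(d+1)/2$. This explains why \cite{HYFA} found none in the plane, and in $\R^3$ only for two meta-vertices.

\section{Persistence of a Given Meta-Formation}\label{sec:check}

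By Lemma \ref{lem:local}, one rigidity test decides the persistence of a merging when no edge of $E_M$ leaves a vertex of out-degree larger than $d$. We now show that a single such edge makes the problem intractable. In this section $m$ denotes the number of missing DOFs of the merged graph itself.

\begin{thm}\label{thm:hard}
Fix $d\geq2$ and $0\leq m\leq\Delta_d$ with $(d,m)\neq(2,0)$. It is coNP-hard to decide whether a graph $G$ with $m$ missing DOFs is persistent in $\R^d$, and also to decide whether it is structurally persistent. This remains true when $G$ satisfies both of the following:
\begin{itemize}
\item[(i)] It has no opposite edges, and its out-degrees are at most $d+1$.
\item[(ii)] It is a merging of a structurally persistent graph and a single vertex by $d+1$ edges, only one of which leaves a vertex of out-degree larger than $d$.
\end{itemize}
For $d=2$ these problems are coNP-complete.
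\end{thm}

The excluded case is the polynomial one of \cite{BJJ}, where persistence in $\R^2$ is tested for all graphs with $\sum_v\min(2,d^+(v))\leq2n-3$.

\subsection{Construction}

We use the NP-complete problem \textsc{Set Splitting} \cite[problem SP4]{GJ}. An instance is a nonempty family $C_1,\dots,C_r$ of subsets of $\{1,\dots,s\}$, each with at least two elements. A \emph{splitting} is a red--blue coloring of $\{1,\dots,s\}$ in which every $C_j$ receives both colors. Write
\[
\Phi=\bigwedge_{j=1}^r\ \bigvee_{i\in C_j}x_i
\]
as a circuit of AND and OR gates, each with two distinct inputs.

Start with $H=\{h_1,\dots,h_{d-1}\}$ and the edges $h_j\to h_i$ for $i<j$. Add two vertices $a$ and $b$, each with edges to all of $H$. We call this graph the \emph{base}; it consists of two complete graphs hinged along $H$. An \emph{OR vertex} with inputs $v,w$ is a new vertex with $d+1$ edges, to $H\cup\{v,w\}$. An \emph{AND vertex} with inputs $v,w$ is a new vertex with $d$ edges, to $(H\sm\{h_1\})\cup\{v,w\}$. The graph $G$ is obtained from the base by adding, in order:
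\begin{enumerate}
\item an OR vertex $b'$ with inputs $a,b$;
\item OR vertices $x_1,\dots,x_s$, each with inputs $a,b'$;
\item two disjoint copies of the gates of $\Phi$, as AND and OR vertices, both fed by the same $x_1,\dots,x_s$, with output gates $c_a$ and $c_b$;
\item a vertex $z_a$ with edges to $H\cup\{c_a\}$, and a vertex $z_b$ with edges to $H\cup\{c_b\}$;
\item the two \emph{feedback edges} $a\to z_a$ and $b\to z_b$.
\end{enumerate}

\subsection{Rigidity}

A reduction $R$ of $G$ deletes one edge leaving each OR vertex, and nothing else. Let $R^\circ$ be $R$ without the feedback edges. It is built from the base by adding vertices one at a time, each with exactly $d$ edges to earlier vertices. Say that $v$ \emph{sees} $w$ if $R^\circ$ has a directed path, possibly of length zero, from $v$ to $w$.

\begin{lem}\label{lem:sees}
The graph formed by $R^\circ$ and $a\to z_a$ is rigid if and only if $z_a$ sees $b$. The same holds with $a$ and $b$ exchanged. The reduction $R$ is rigid if and only if $z_a$ sees $b$ or $z_b$ sees $a$.
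\end{lem}
\begin{proof}
Let $p$ be generic. Put $\dot p=0$ on $H\cup\{a\}$. Choose $\dot p_b\neq0$ orthogonal to the $d-1$ vectors $p_b-p_h$, $h\in H$, with entries in the field generated by the coordinates of the base. This motion of the base does not preserve $ab$, so it is not trivial. Since $H\cup\{a\}$ induces a complete graph, every motion of the base is a multiple of $\dot p$ plus a trivial motion. By (R3), $\dot p$ extends uniquely to $R^\circ$, and the same description holds for the motions of $R^\circ$. Thus adding edges to $R^\circ$ makes it rigid exactly when $\dot p$ fails to preserve one of them.

We claim that $\dot p_v\neq0$ if and only if $v$ sees $b$. This holds on the base. The velocity of a later vertex $v$ is the solution of the invertible system
\[
(p_v-p_w)^T\dot p_v=(p_v-p_w)^T\dot p_w,
\]
where $w$ ranges over the $d$ out-neighbors of $v$ in $R^\circ$. By induction, the entries of each $\dot p_w$ lie in the field generated by the coordinates of the vertices preceding $v$. The coordinates of $p_v$ are algebraically independent over this field. So the right-hand side for $w$ vanishes only if $\dot p_w=0$. Hence $\dot p_v\neq0$ exactly when some out-neighbor of $v$ has nonzero velocity, and the claim follows by induction.

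The vertex $z_a$ is joined to all of $H$, so $\dot p_{z_a}$ is orthogonal to the vectors $p_{z_a}-p_h$, $h\in H$. Together with $p_{z_a}-p_a$ these form a basis of $\R^d$. As $\dot p_a=0$, the motion $\dot p$ preserves $az_a$ if and only if $\dot p_{z_a}=0$. This proves the first statement. The argument used only the symmetric base, the way $R^\circ$ is built from it, and the edges from $z_a$ to $H$, so it also proves the second. The third follows because $R$ is rigid exactly when $\dot p$ fails to preserve one of the two feedback edges.
\end{proof}

\subsection{Persistence}

\begin{prop}\label{prop:split}
The graph $G$ is persistent if and only if $C_1,\dots,C_r$ has no splitting.
\end{prop}
\begin{proof}
Suppose that some reduction $R$ is not rigid. By Lemma \ref{lem:sees}, $c_a$ does not see $b$ and $c_b$ does not see $a$. Every OR vertex keeps an edge to at least one input, so each $x_i$ sees $a$ or $b$. Color $i$ blue if $x_i$ sees $b$, and red otherwise.

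If an AND vertex does not see $b$, then neither of its inputs does. If an OR vertex does not see $b$, then at least one of its inputs does not. Descending from $c_a$, we find a red element in every $C_j$. In the same way, descending from $c_b$, we find in every $C_j$ an element $i$ such that $x_i$ does not see $a$. This element is blue. The coloring is thus a splitting.

Conversely, take a splitting. Delete $b'\to a$. Delete $x_i\to b'$ for red $i$, and $x_i\to a$ for blue $i$. Then the red $x_i$ do not see $b$, and the blue $x_i$ do not see $a$. Evaluate the copy of $\Phi$ with output $c_a$ with exactly the red variables true, and the other copy with exactly the blue variables true. Both outputs are true. At each OR gate delete the edge to one input, keeping a true input if there is one. This defines a reduction. By induction, no true gate of the first copy sees $b$, and no true gate of the second sees $a$. So $z_a$ does not see $b$ and $z_b$ does not see $a$. By Lemma \ref{lem:sees} the reduction is not rigid.
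\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
\emph{The case $m=1$.} The graph $G$ can be built in polynomial time and satisfies (i). Only the vertices of $H$ have DOFs, and they have $\delta_d(d-1)=\Delta_d-1$ in total. So $G$ has one missing DOF.

Let $G_1=G-b$. In $G_1$ the vertex $b'$ has exactly $d$ outgoing edges. Every reduction of $G_1$ is therefore built from the complete graph on $H\cup\{a\}$ by adding vertices with $d$ neighbors, and then the edge $a\to z_a$. By (R3), $G_1$ is persistent. The graph $G$ merges $G_1$ and $\{b\}$ by means of $b'\to b$ and the $d$ edges leaving $b$. Only the first of these leaves a vertex of out-degree larger than $d$.

In both $G$ and $G_1$, every vertex outside $H$ has out-degree at least $d$. A closed set of fewer than $d$ vertices thus lies in $H$ and induces a complete graph. So $G_1$ is structurally persistent, which gives (ii), and $G$ is structurally persistent whenever it is persistent. Proposition \ref{prop:split} now proves both hardness claims.

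\emph{The case $2\leq m\leq\Delta_d$.} Add to $G_1$, and hence to $G$, a set $T$ of $d$ vertices with edges to all of $H\cup\{a\}$, and a set $T'$ of $d$ vertices with edges to all of $T$. Then add $m-1$ edges from $H$ to $T'$ without raising any out-degree above $d$. This is possible because $H$ has $\Delta_d-1$ DOFs, and it leaves $G$ with $m$ missing DOFs.

All new edges belong to every reduction. By (R3), the new vertices do not affect its rigidity. Neither do the edges from $H$ to $T'$, since the subgraph on $H\cup\{a\}\cup T\cup T'$ is rigid without them. Closed sets of fewer than $d$ vertices still lie in $H$. The conclusions of the first case therefore carry over.

\emph{The case $m=0$, $d\geq3$.} We remove an edge of the hinge, as in the classical double-banana graph. In the graphs $G$ and $G_1$ of the first case, delete $h_2\to h_1$ and replace $a\to h_1$ by $h_1\to a$. Call the results $G^*$ and $G_1^*$. Then $G^*$ has no missing DOF. The vertices whose outgoing edges were changed have out-degree at most $d$ before and after the change. So, as undirected graphs, the reductions of $G^*$ and $G_1^*$ are those of $G$ and $G_1$ with $h_1h_2$ deleted.

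Let $R$ be a reduction of $G$. If $R$ is not rigid, neither is $R-h_1h_2$. If $R$ is rigid, we may assume by Lemma \ref{lem:sees} that $z_b$ sees $a$, the other case being treated in the same way. Then $R^\circ$ together with $b\to z_b$ is rigid. In this graph $z_a$ has exactly $d$ neighbors, so $R-z_a$ is rigid by (R3). Now $R-h_1h_2$ arises from $R-z_a$ by deleting $h_1h_2$ and joining $z_a$ to the $d+1$ vertices of $H\cup\{a,c_a\}$. It is rigid by (R4). Thus $G^*$ is persistent if and only if $G$ is.

Likewise, if $R$ is a reduction of $G_1$, then $R-z_a$ is rigid by (R3), and $R-h_1h_2$ is rigid by (R4). So $G_1^*$ is persistent. In both $G^*$ and $G_1^*$, every vertex outside $H\cup\{a\}$ has out-degree at least $d$, and every vertex of $H\cup\{a\}$ other than $h_2$ has a directed path to $z_a$. The only closed set of fewer than $d$ vertices is therefore $\{h_2\}$. We conclude as in the first case.

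\emph{Membership in coNP.} A non-rigid reduction certifies that a graph is not persistent. In $\R^2$ this certificate can be checked in polynomial time \cite{JH}, and persistence coincides with structural persistence.
\end{proof}

With the polynomial test for rigidity in $\R^3$ given in the preprint \cite{DT}, the same certificate and a count of the leaders show that both problems are also coNP-complete for $d=3$. Nothing else in this paper depends on that preprint.

\section{Conclusions}\label{sec:concl}

We have characterized, for every $d\geq2$, the collections of two or more persistent formations that admit a persistent merging. The condition involves only the sizes of the formations and the DOFs of their agents, and structural persistence never costs an additional edge. No combinatorial description of rigidity in $\R^d$ was needed, because Rado's theorem asks only for the ranks computed in Lemma \ref{lem:cone}. Designing a persistent merging is thus a polynomial problem, whereas verifying a given one is coNP-hard. We do not know whether the verification problem belongs to coNP for $d\geq4$.

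\appendix
\section*{Appendix}

We prove statements (i) and (ii) of Theorem \ref{thm:count}. Assume $m\leq\Delta_d$, which is \eqref{eq:main} for $X=\emptyset$. Let $X\subseteq V$ have size $t$ with $1\leq t\leq d-1$, and let $\ell$ be the number of large meta-vertices.

Suppose first that $\ell\leq1$. We claim that every small meta-vertex satisfies
\begin{equation}\label{eq:small}
f(V_i\sm X)\geq\delta_{d-t}(|V_i\sm X|).
\end{equation}
Put $y=|V_i\sm X|$ and $t_i=|V_i\cap X|$, so that $y<d-t_i$. If $G_i$ has no opposite edges, at most $\binom y2+yt_i$ of its edges have their tail in $V_i\sm X$. Hence
\[
f(V_i\sm X)\geq(d-t_i)y-\binom y2=\delta_{d-t_i}(y)\geq\delta_{d-t}(y).
\]
If $G_i$ has opposite edges, the hypothesis forces $d=3$ and $n_i=2$. Each of its vertices then has $2\geq d-t$ DOFs, and \eqref{eq:small} follows again. The large meta-vertex, if there is one, satisfies $\delta_{d-t}(|V_i\sm X|)\leq\delta_{d-t}(|V\sm X|)$. Summing \eqref{eq:small} over the small ones therefore gives \eqref{eq:main}.

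Now let $\ell\geq2$. The difference $\delta_d(n_i)-\delta_{d-t}(|V_i\sm X|)$ equals $\Delta_d-\Delta_{d-t}=\delta_d(t)$ for a large meta-vertex. For a small one it is at least $\delta_d(n_i)-\delta_{d-t}(n_i)\geq t$. We also have
\[
f(V\sm X)\geq\sum_i\delta_d(n_i)-m-dt,\qquad\delta_{d-t}(n-t)=\Delta_d-\delta_d(t).
\]
Together these give
\begin{equation}\label{eq:slack}
f(V\sm X)-\kappa(X)\geq\Delta_d-m+(\ell-1)\delta_d(t)-dt+(k-\ell)t.
\end{equation}
If $\ell\geq3$, the right-hand side is nonnegative, because $2\delta_d(t)-dt=t(d-t+1)>0$. This proves (i).

It remains to prove (ii) for $\ell=2$. The right-hand side of \eqref{eq:slack} is then $\varphi(t)-m$, where
\[
\varphi(t)=\Delta_d-\binom t2+(k-2)t.
\]
If $2(k-2)\geq d-2$, then $\varphi(t)\geq\Delta_d$ for all $t\leq d-1$, and we are done. Otherwise
\[
\varphi(d-2)=kd-1+\bigl(d-2-2(k-2)\bigr)\geq kd-1.
\]
Since $\varphi$ is concave and $\varphi(0)=\Delta_d$, we get $\varphi(t)\geq\min\{\Delta_d,kd-1\}\geq m$ for $t\leq d-2$.

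Finally let $t=d-1$. Then $\kappa(X)=1+\sigma$, where $\sigma$ is the number of small meta-vertices not contained in $X$. A vertex of a small meta-vertex has at least two local DOFs, so $f(V\sm X)\geq2\sigma$. Condition \eqref{eq:main} can thus fail only if $\sigma=0$ and $f(V\sm X)=0$. In that case $f(V)\leq d(d-1)$, and
\[
m\geq2\Delta_d+(k-2)d-d(d-1)=kd,
\]
contrary to the hypothesis of (ii). \qed

\begin{thebibliography}{99}

\bibitem{AR} L. Asimow and B. Roth, The rigidity of graphs, \emph{Trans. Amer. Math. Soc.} 245 (1978), 279--289.

\bibitem{BJJ} J. Bang-Jensen and T. Jord\'an, On persistent directed graphs, \emph{Networks} 52 (2008), 271--276.

\bibitem{CXZ} Y. Cong, C. Xu and Y. Zhao, Destroying rigidity in the plane, arXiv:2610.38396, 2026.

\bibitem{DT} J. van Dobben de Bruyn and M. Tyomkyn, A deterministic polynomial time algorithm for generic rigidity in 3 dimensions, arXiv:2612.38174, 2026.

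\bibitem{Ed} J. Edmonds, Matroid intersection, \emph{Ann. Discrete Math.} 4 (1979), 39--49.

\bibitem{FM} A. Frank and K. Murota, Decreasing minimization on M-convex sets: background and structures, \emph{Math. Program.} 195 (2022).

\bibitem{GJ} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability}, Freeman, 1979.

\bibitem{HADB} J. M. Hendrickx, B. D. O. Anderson, J.-C. Delvenne and V. D. Blondel, Directed graphs for the analysis of rigidity and persistence in autonomous agent systems, \emph{Internat. J. Robust Nonlinear Control} 17 (2007), 960--981.

\bibitem{HYFA} J. M. Hendrickx, C. Yu, B. Fidan and B. D. O. Anderson, Rigidity and persistence for ensuring shape maintenance of multiagent meta formations (ext'd version), arXiv:0710.2659, 2007.

\bibitem{JT} B. Jackson and S. Tanigawa, A proof of Graver's maximality conjecture, arXiv:2612.32313, 2026.

\bibitem{JH} D. J. Jacobs and B. Hendrickson, An algorithm for two-dimensional rigidity percolation: the pebble game, \emph{J. Comput. Phys.} 137 (1997), 346--365.

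\bibitem{Perfect} H. Perfect, A generalization of Rado's theorem on independent transversals, \emph{Proc. Cambridge Philos. Soc.} 66 (1969), 513--515.

\bibitem{Rado} R. Rado, A theorem on independence relations, \emph{Quart. J. Math.} 13 (1942), 83--89.

\bibitem{Tay} T.-S. Tay, Rigidity of multi-graphs. I. Linking rigid bodies in $n$-space, \emph{J. Combin. Theory Ser. B} 36 (1984), 95--112.

\bibitem{TW} T.-S. Tay and W. Whiteley, Generating isostatic frameworks, \emph{Structural Topology} 11 (1985), 21--69.

\bibitem{TZDS} L. Theran, D. Zelazo, S. Dewar and B. Schulze, Formation control from the generic combinatorial viewpoint: edge dynamics and directed sensing, arXiv:2609.13423, 2026.

\bibitem{Wh} W. Whiteley, Cones, infinity and 1-story buildings, \emph{Structural Topology} 8 (1983), 53--70.

\bibitem{YFA} C. Yu, B. Fidan and B. D. O. Anderson, Principles to control autonomous formation merging, \emph{Proc. American Control Conference}, 2006.

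\bibitem{YHFAB} C. Yu, J. M. Hendrickx, B. Fidan, B. D. O. Anderson and V. D. Blondel, Three and higher dimensional autonomous formations: rigidity, persistence and structural persistence, \emph{Automatica} 43 (2007), 387--402.

\end{thebibliography}
\end{document}
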